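# Sharp Sample Counts for Adaptive Compressed Sensing of Two-Valued Cartoon Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbuch, Dekel, and Deutsch proved that the fine-scale Haar coefficients of a two-valued planar image with a $C^2$ edge can be acquired adaptively, with at most 12 samples per nonzero coefficient of the preceding level. We determine the true cost of this task, for noiseless samples and in every dimension $d\ge2$. For $C^1$ edges the constant can be taken to be $2^{d-1}(2^d-1)$, which is 6 in the plane. This is optimal among deterministic processes that tolerate small deformations of the edge. If, in addition, the normal is almost nowhere rational and a flatness bound is known, then Haar samples asymptotically attain the lower bound for the individual image. In the plane the constant is then $2/3+o(1)$. With binary masks and known gray levels no regularity is needed: every bounded measurable shape is acquired with $O(B/\log B)$ samples per level beyond its lower bound, where $B$ is the number of cubes cut by the shape. We also prove a nonsharp bound for continuous compactly supported wavelets and several gray levels on Lipschitz regions.

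**Key words.** compressed sensing, adaptive sampling, wavelet trees, cartoon images, coin weighing

**AMS subject classifications.** 65T60, 68U10, 94A20

## 1. Introduction.

Compressed sensing [6] recovers a sparse signal from a small number of linear measurements that are fixed in advance. *Adaptive compressed sampling* (ACS), as developed by Averbuch, Dekel, and Deutsch [2], measures wavelet coefficients directly. It proceeds from coarse to fine levels and uses the values already found to decide where to measure next.

The theoretical basis of ACS is [2, Theorem 3.1]. Let $f=c_1+c_2\mathbf 1_\Omega$, where $\partial\Omega$ is a simple closed $C^2$ curve, and let $N_j$ be the number of nonzero Haar coefficients of level $j$. Once the coefficients up to some level $T$ are known, all the others can be acquired, and the number $n_j$ of samples spent on level $j$ satisfies

$$n_j\le 12\,N_{j-1},\qquad j>T. \tag{1.1}$$

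Later work on ACS, such as [1], [13], is mainly algorithmic, and we know of no improvement of (1.1). For vectors whose $k$ nonzero coefficients are assumed to form a tree, $O(k)$ measurements suffice without adaptivity [3], and adaptive tree sampling is nearly optimal in noise [17]. None of these bounds goes below the number of nonzero coefficients.

In lossless analog compression, generic real measurements attain the information dimension of the source [18], and for independent random entries so do partial Hadamard matrices [9], [14]. These guarantees are probabilistic. The weighing of coins with unknown real weights has been studied up to constant factors; see [12] and its references. Finally, edges can be located approximately from cell averages [5], [16]. We use this last idea to save samples in an exact algorithm.

The right benchmark turns out to be the number $D_j$ of degrees of freedom that appear at level $j$. A dyadic cube in which $r\ge1$ children are cut by the edge contributes $r-1$ to $D_j$. It is a lower bound for processes that tolerate small perturbations of the image (Theorem 2.2). A standard dimension count, as in [18], reaches $D_j+1$ almost surely with random real functionals and exhaustive search. Our aim is to reach $D_j$ deterministically, with Haar coefficients or with the on–off masks of a micromirror array. We prove the following.

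1. *The best constant.* For $C^1$ boundaries in $\mathbb R^d$, inequality (1.1) holds with the constant $\kappa_d=2^{d-1}(2^d-1)$, so that $\kappa_2=6$. For the processes just described, no smaller constant works for all $C^\infty$ boundaries (Theorem 3.1).
2. *Optimality for the individual image.* Suppose that the boundary is $C^1$, with a known flatness bound, and that its normal is almost nowhere rational. This includes all real-analytic boundaries. Then $(1+o(1))D_j$ Haar samples suffice. In the plane this is $(2/3+o(1))N_{j-1}$, or one third of the number of nonzero coefficients being acquired (Theorem 4.1).
3. *Arbitrary shapes.* With binary masks and known gray levels, one process is exact for every bounded measurable set. It takes $D_j+O(B_j/\log(B_j+2))$ samples, where $B_j$ is the number of cut cubes. The order of the second term is optimal in the worst case (Theorem 5.1).
4. *Other wavelets.* A nonsharp form of (1.1), involving a bounded number of preceding levels, holds for continuous compactly supported wavelets and for several gray levels on Lipschitz regions (Theorem 6.1).

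As in [2, Theorem 3.1], samples and arithmetic are exact. We make no claim about stability under noise.

The paper is organized as follows. Section 2 describes the sampling model and proves the lower bound. Sections 3–6 prove the four results in the order listed, and section 7 concludes.

## 2. Direct sampling and degrees of freedom.

**2.1. The Haar tree.** Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be bounded and measurable, and let $f=c_1+c_2\mathbf 1_\Omega$ with $c_2\ne0$. A $C^1$ or Lipschitz *domain* is an open set that lies locally on one side of a graph of that class. We write $\sigma$ for its surface measure and $\nu(x)$ for its outer unit normal.

The dyadic cubes of *level* $j$ are the cubes $Q=2^{-j}(k+[0,1]^d)$, $k\in\mathbb Z^d$. The *average* of $Q$ is $u(Q)=|Q\cap\Omega|/|Q|$. We call $Q$ *empty* if $u(Q)=0$, *full* if $u(Q)=1$, *pure* in both of these cases, and *mixed* otherwise. Index the children $Q_s$ of $Q$ by $s\in\{0,1\}^d$. The average and the Haar coefficients $w_Q^e$, $e\in\{0,1\}^d\setminus\{0\}$, satisfy

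$$u(Q)=2^{-d}\sum_s u(Q_s),\qquad w_Q^e=c_2|Q|^{1/2}\,2^{-d}\sum_s(-1)^{e\cdot s}u(Q_s). \tag{2.1}$$

The matrix $((-1)^{e\cdot s})_{e,s\in\{0,1\}^d}$ is invertible, and the averages of the ancestors of a cube tend to zero. Hence knowing all coefficients of levels below $j$ is the same as knowing $c_2u(Q)$ for all cubes of level $j$.

In sections 2–5 we take the gray levels to be known and normalize $f=\mathbf 1_\Omega$. For Haar samples of a domain this is no restriction. Indeed, $c_1$ does not enter the coefficients, and once a full cube exists, $c_2$ is the value of $c_2u(Q)$ of largest modulus.

Let $B_j$ be the number of mixed cubes of level $j$, and let $r(Q)$ be the number of mixed children of $Q$. Put

$$D_j=\sum_{Q\text{ of level }j}\max(r(Q)-1,0). \tag{2.2}$$

Then $D_j\ge B_{j+1}-B_j$, with equality if every mixed cube of level $j$ has a mixed child.

**Lemma 2.1.** *Suppose that $u(Q)$ is known, together with the averages of all but $r\ge1$ children of $Q$. Then $r-1$ suitably chosen Haar coefficients of $Q$ determine the remaining averages.*

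*Proof.* The $r$ corresponding columns of $((-1)^{e\cdot s})$ have rank $r$. Their row $e=0$ is nonzero, so it extends to $r$ independent rows. ∎

**2.2. A lower bound.** *Step $j$* of an ACS process receives the averages of level $j$ and takes $n_j$ samples $\langle f,\phi\rangle$, $\phi\in L_2$. Each sample is chosen deterministically from the information obtained so far. The step is *exact* if it returns the coefficients of level $j$, or equivalently the averages of level $j+1$.

We speak of a *pixel sample* if $\phi$ is constant on each cube of level $j+1$. Two special cases are *Haar samples*, which are the coefficients of level $j$, and *binary masks*, where $\phi$ is the indicator of a finite union of cubes of level $j+1$.

A process designed for a single image needs no samples, so a lower bound must require exactness on a class of images.

**Theorem 2.2.** *Let $\mathcal K$ be the class of all bounded measurable sets. If $\Omega$ is a $C^1$ domain, $\mathcal K$ may instead be the class of its images under the compactly supported diffeomorphisms in some $C^\infty$ neighborhood of the identity. Suppose that step $j$ of a process is exact on $\mathcal K$.*

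*(i) If the step takes pixel samples, then it takes at least $D_j$ of them on $\Omega$.*

*(ii) With arbitrary samples, it takes at least $D_j$ of them on some member of $\mathcal K$ that has the same averages of level $j$, and the same $D_j$, as $\Omega$.*

*Proof.* For small vectors $z=(z_R)$, indexed by the mixed cubes $R$ of level $j+1$, we construct sets $\Omega_z\in\mathcal K$ with $\Omega_0=\Omega$. The average of $\Omega_z$ on $R$ is $u(R)+z_R$, the pure cubes of level $j+1$ are unchanged, and $z\mapsto\mathbf 1_{\Omega_z}$ is continuous in $L_2$.

In the measurable case, add to $\Omega$, or remove from it, the part of $R$ where $x_1$ is less than a suitable number. In the $C^1$ case, $\partial\Omega$ meets the interior of $R$. Choose a smooth vector field $X_R$ supported in that interior with $\int_{\partial\Omega}X_R\cdot\nu\,d\sigma>0$. This integral is the initial rate of change of $|R\cap\Omega|$ under the flow of $X_R$. The inverse function theorem therefore gives the required flow times.

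Let $V$ be the space of those $z$ for which $\sum_{R\subset Q}z_R=0$ for every cube $Q$ of level $j$. Then $\dim V=D_j$. For small $z\in V$ the sets $\Omega_z$ give the same input to step $j$, have the same $D_j$, and require different outputs.

A pixel sample is an affine function of $z$. If fewer than $D_j$ are taken on $\Omega$, then some small $z\in V\setminus\{0\}$ leaves all of them unchanged. The process gives the same output on $\Omega_z$, a contradiction. This proves (i).

For (ii) we use Hurewicz's theorem [10, Theorem VI 7]: a continuous real function on a compact metric space of finite dimension $m\ge1$ has a fiber of dimension at least $m-1$. Start with a small closed ball in $V$, and after each sample pass to such a fiber. After $i<D_j$ samples the remaining set has positive dimension, so it contains two points and the process cannot stop. ∎

The same proof, with ancestors in place of parents, gives the lower bound $B_J-B_T$ for passing from the averages of level $T$ to those of level $J$ in one step.

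## 3. Exact reconstruction with the best constant.

**Theorem 3.1.** *Let $\kappa_d=2^{d-1}(2^d-1)$.*

*(i) There is an ACS process, using only Haar samples, with the following property. For every bounded $C^1$ domain there is a level $T$ such that, given the coefficients of levels $j\le T$, the process acquires all the others, and*

$$n_j\le\kappa_dN_{j-1},\qquad j>T. \tag{3.1}$$

*(ii) For every $\kappa<\kappa_d$ there is a bounded $C^\infty$ domain, diffeomorphic to a ball, for which $D_j>\kappa N_{j-1}$ for infinitely many $j$.*

*Remark.* In (i), the same $T$ can be used for all small deformations of $\Omega$. By (ii) and Theorem 2.2, the constant is optimal among processes with this property, even if they may use arbitrary linear functionals. The proof of (i) uses only the following condition, of Reifenberg type, with a fixed $\eta$. It therefore also covers boundaries with a small Lipschitz constant.

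**Definition 3.2.** *The set $\Omega$ is $\eta$-flat in a cube $P$ of side $\ell$ if there are a unit vector $\nu$ and a number $t$ such that $\Omega$ agrees with the half-space $\{\nu\cdot x<t\}$ almost everywhere on $P\setminus\{|\nu\cdot x-t|\le\eta\ell\}$.*

Every set is $\eta$-flat in its pure cubes. For each $\eta>0$, a bounded $C^1$ domain is $\eta$-flat in all sufficiently small cubes, because its normal is uniformly continuous. Put $\eta_*=(64\sqrt d\,d!)^{-1}$. The first assertion of the next lemma extends [2, Lemma 3.6].

**Lemma 3.3.** *Let $\Omega$ be $\eta_*$-flat in a dyadic cube $P$ whose children are all mixed. Then $P$ has a nonzero coefficient. If it has only one, then the grandchildren along some face of $P$ are full, and those along the opposite face are empty. These faces are determined by the averages of the children.*

*Proof.* Normalize so that $P=[-1,1]^d$ and $\nu_1\ge\dots\ge\nu_d\ge0$. Put $\theta=1/(8\,d!)$. The children $Q_+=[0,1]^d$ and $Q_-=[-1,0]^d$ are mixed, so $|t|<2\eta_*$. Thus on $P$ the set $\Omega$ agrees with $H=\{\nu\cdot x<0\}$ outside the slab $|\nu\cdot x|\le4\eta_*$.

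Since $\nu_1\ge d^{-1/2}$, this slab meets each child in volume at most $8\eta_*/\nu_1\le\theta$. Hence $u(Q_+)\le\theta$ and $u(Q_-)\ge1-\theta$. These averages differ, so some coefficient is nonzero.

Suppose there is only one. By (2.1), every child then has average $u(Q_+)$ or $u(Q_-)$. Consider $Q'=[0,1]\times[-1,0]^{d-1}$ and put $h=|Q'\cap H|$. The set $Q'\cap H$ contains the part of $Q'$ where $\nu_1x_1<\nu_2|x_2|$, and it misses the part where $x_1>|x_2|+\dots+|x_d|$. Therefore

$$\frac{\nu_2}{2\nu_1}\le h\le1-\frac1{d!}=1-8\theta .$$

It follows that $u(Q')\le1-7\theta<u(Q_-)$, and so $u(Q')=u(Q_+)\le\theta$. This gives $h\le2\theta$ and $\nu_2\le4\theta\nu_1$. For $x\in P$ with $x_1\ge1/2$ we obtain

$$\nu\cdot x\ge\nu_1\left(\tfrac12-4(d-1)\theta\right)\ge\frac{\nu_1}4>4\eta_* .$$

So the grandchildren along $x_1=1$ are empty, and likewise those along $x_1=-1$ are full. The children with $x_1\ge0$ consequently have average at most $1/2$, hence equal to $u(Q_+)$. In the same way the others have average $u(Q_-)$. This identifies the two faces. ∎

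*Proof of Theorem 3.1(i).* Choose $T$ so that some cube of level $T$ is full and $\Omega$ is $\eta_*$-flat in all cubes of level at least $T$. At step $j>T$, treat each mixed cube $P$ of level $j-1$ separately. Pure cubes need no samples.

If all coefficients of $P$ vanished, all its children would have average $u(P)$ and be mixed, contrary to Lemma 3.3. Thus one of the following cases occurs, and the input tells us which.

1. *$P$ has at least two nonzero coefficients.* Sample all coefficients of its children. This takes $2^d(2^d-1)=2\kappa_d$ samples.
2. *$P$ has one nonzero coefficient and a pure child.* By (2.1) the averages take two values, each on half of the children. So at least half of the children are pure. Sample all coefficients of the others. This takes at most $\kappa_d$ samples.
3. *$P$ has one nonzero coefficient and no pure child.* In each child of $P$, Lemma 3.3 supplies half of the averages of level $j+1$. By Lemma 2.1, a total of $2^d(2^{d-1}-1)<\kappa_d$ samples supplies the rest.

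In each case we spend at most $\kappa_d$ samples per nonzero coefficient of $P$. Summing over $P$ gives (3.1). ∎

*Proof of Theorem 3.1(ii).* We construct an almost horizontal boundary that, at infinitely many levels, oscillates across the centers of a layer of cubes.

Write $x=(x',x_d)$ and fix $0<\varepsilon<1/4$. For $i\ge1$, let $\beta_i:\mathbb R^{d-1}\to[0,1]$ be smooth and $\mathbb Z^{d-1}$-periodic, with maximum 1. Let its support in each unit cell lie in an interior cube of volume $\varepsilon2^{-i}$. For integers $1\le j_1<j_2<\cdots$, put

$$y_i=\sum_{l\le i}2^{-j_l-1},\qquad y=\lim_i y_i,\qquad \delta_i=y-y_i,\qquad g_i(x')=2\delta_i\,\beta_i(2^{j_i+1}x').$$

Note that $0<\delta_i\le2^{-j_{i+1}}$. Given $j_1,\dots,j_i$, we can therefore choose $j_{i+1}$ so large that $\|g_i\|_{C^i}\le2^{-j_i-3}$. We also require that the dyadic cubes in $\mathbb R^{d-1}$ of level $j_{i+1}-1$ that meet the support of $g_1+\dots+g_i$ have density at most $2\varepsilon$. The function $g=y-\sum_ig_i$ is smooth and positive, and its first derivatives are bounded by 1.

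For large $L$, take a smooth body of revolution bounded by two discs $|x'|\le L$, at heights $0$ and $y$, and by a rim of fixed profile. Replace the upper disc by the graph of $y-\chi(|x'|-L)\sum_ig_i(x')$. Here $\chi$ is a fixed smooth cutoff, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. Let $\Omega$ be the resulting domain.

Let $j=j_i$. Call a vertical column of cubes of level $j-1$ *good* if its base lies in $|x'|\le L-2$ and misses the supports of $g_1,\dots,g_{i-1}$. Over such a base, $g$ has period $2^{-j-1}$ in each variable, and $|g-y_i|\le2^{-j-2}$. In each period cell we have $g<y_i$ near a maximum point of $g_i$. We also have $g=y>y_i$ on a set of relative measure at least $1-\varepsilon$.

Since $y_i$ is an odd multiple of $2^{-j-1}$, a good column contains $2^{d-1}$ cubes of level $j$ whose children are all mixed. It thus contributes $\kappa_d$ to $D_j$. On the other hand, it contains only one mixed cube of level $j-1$. By periodicity, the averages of the children of this cube depend only on their height. So the column contributes at most 1 to $N_{j-1}$.

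Let $G$ be the number of good columns. There are $O(\varepsilon+1/L)G$ other columns over $|x'|\le L-2$, each with $O(1)$ mixed cubes. The rest of the boundary meets $O_\varepsilon(L^{d-2}2^{(d-1)j})=O_\varepsilon(G/L)$ cubes of level $j-1$. Hence, uniformly in $i$,

$$D_j\ge\kappa_dG,\qquad N_{j-1}\le(1+C_d\,\varepsilon+C_{d,\varepsilon}/L)\,G .$$

Choose $\varepsilon$ small and then $L$ large. ∎

## 4. Optimal sampling of curved edges.

The example above needs a large part of the boundary to be aligned with the grid. We now assume that

$$\sigma\{x\in\partial\Omega:\ \nu(x)\text{ is parallel to a nonzero vector of }\mathbb Z^d\}=0. \tag{4.1}$$

This holds for strictly convex $C^1$ domains, where the set is countable. It also holds for bounded real-analytic domains, because the critical set of a nonconstant analytic function is null.

Write $Q^*$ for the concentric dilate $(4d+1)Q$, and put $\Lambda=\int_{\partial\Omega}\|\nu\|_1\,d\sigma$. A *flatness bound* for $\Omega$ is a positive sequence $\eta_j\to0$ such that, for all large $j$, the set $\Omega$ is $\eta_j$-flat in $Q^*$ for every cube $Q$ of level $j$. Every bounded $C^1$ domain has one. The single sequence $\eta_j=1/j$ serves for all bounded $C^{1,\alpha}$ domains, and in particular for the images of [2, Theorem 3.1].

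**Theorem 4.1.** *Let $\Omega$ be a bounded $C^1$ domain satisfying (4.1), with flatness bound $(\eta_j)$. There is an ACS process, depending only on $(\eta_j)$ and using only Haar samples, that is exact for all $j$ beyond some level $T$ and satisfies*

$$n_j\sim D_j\sim(2^{d-1}-1)\,\Lambda\,2^{(d-1)j},\qquad j\to\infty. \tag{4.2}$$

*It uses a bounded number of arithmetic operations per mixed cube. If $d=2$, then*

$$n_j\sim\tfrac23N_{j-1}\sim\tfrac13N_j. \tag{4.3}$$

*Remark.* The count matches the lower bound of Theorem 2.2 for each such image. On the same planar images, the process of [2] takes $12B_{j-1}\sim6\Lambda2^j$ samples, which is six times as many.

We first locate the edge from known averages. The rule is a version of the column-sum method of interface reconstruction; see [16], and [5] for a related stability theorem.

**Lemma 4.2.** *There are constants $\eta_0,C>0$, depending only on $d$, and a rule that computes a half-space $H_Q$ from the averages of level $j$ in $Q^*$, with the following property. Let $Q$ be a mixed cube of level $j$, and let $\Omega$ be $\eta$-flat in $Q^*$ with $\eta\le\eta_0$. Then $\Omega$ agrees with $H_Q$ at almost every point of $3Q$ that is farther than $C\eta2^{-j}$ from $\partial H_Q$.*

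*Proof.* Normalize $Q=[-\frac12,\frac12]^d$, and take $\nu,t$ from Definition 3.2. Since $Q$ is mixed, $|t|\le\|\nu\|_1/2+O(\eta)$. For an oriented coordinate direction, consider the $3^{d-1}$ columns of unit cubes of $Q^*$ that run through $3Q$ in that direction. Call the direction *admissible* if each of these columns starts with a full cube and ends with an empty one.

An admissible direction exists. If, say, $\nu_d=\max_l|\nu_l|$, then on the top cubes of the vertical columns

$$\nu\cdot x-t\ge\nu_d\left(2d-\tfrac12-\tfrac32(d-1)-\tfrac d2\right)-O(\eta)=\nu_d-O(\eta).$$

So these cubes are empty for small $\eta$, and similarly the bottom cubes are full.

The rule selects any admissible direction, which we relabel as that of increasing $x_d$. Admissibility implies

$$|\nu'\cdot x'-t|\le(2d-\tfrac12)\nu_d+O(\eta)\qquad\text{for }x'\in[-\tfrac32,\tfrac32]^{d-1}.$$

Apply this at $\pm x'$ and use $|\nu|=1$. We get $\nu_d\ge c(d)>0$. The hyperplane $\nu\cdot x=t$ is therefore the graph of an affine function $h$, with $|h|\le2d-\frac12+O(\eta)$ over the columns.

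The sum of the averages in the column centered at $k\in\{-1,0,1\}^{d-1}$ equals $2d+\frac12+h(k)+O(\eta)$. So we know $h$ up to $O(\eta)$ at the origin and at the coordinate unit vectors. Let $H_Q$ be the region below the affine interpolant of these approximate values. ∎

Next we count lattice points near the boundary, by Weyl's method. Fix $o\in\mathbb R^d$. For $p\in2^{-j}(\mathbb Z^d+o)$, let $\bar p$ be a nearest point of $\partial\Omega$, and define $t_j(p)$ by $p=\bar p+2^{-j}t_j(p)\nu(\bar p)$.

**Lemma 4.3.** *Assume (4.1). For every continuous, compactly supported function $g$ on $S^{d-1}\times\mathbb R$,*

$$2^{-(d-1)j}\sum_p g(\nu(\bar p),t_j(p))\longrightarrow\int_{\partial\Omega}\int_{\mathbb R}g(\nu(x),t)\,dt\,d\sigma(x). \tag{4.4}$$

*Proof.* We first show that, for continuous $G$ on $\partial\Omega\times(\mathbb R^d/\mathbb Z^d)$,

$$\int_{\partial\Omega}G(x,2^jx)\,d\sigma(x)\longrightarrow\int_{\partial\Omega}\int_{[0,1]^d}G(x,y)\,dy\,d\sigma(x). \tag{4.5}$$

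By uniform approximation, it suffices to treat $G=a(x)e^{2\pi ik\cdot y}$ with $k\in\mathbb Z^d\setminus\{0\}$. By (4.1), the function $k\cdot x$ has nonzero tangential gradient at almost every point of $\partial\Omega$. Near such a point it can serve as a $C^1$ coordinate. Hence it maps $a\,d\sigma$ to an absolutely continuous measure on $\mathbb R$, and the Riemann–Lebesgue lemma gives (4.5).

Choose a continuous, compactly supported $\chi$ with $\int_{\mathbb R^{d-1}}\chi(|z|)\,dz=1$, and put

$$\Gamma(\nu,y)=g(\nu,\nu\cdot y)\,\chi(|y-(\nu\cdot y)\nu|),\qquad G(x,y)=\sum_{k\in\mathbb Z^d}\Gamma(\nu(x),k+o-y).$$

The right side of (4.5) is then that of (4.4). The left side is

$$\sum_p\int_{\partial\Omega}\Gamma(\nu(x),2^j(p-x))\,d\sigma(x).$$

Only the $O(2^{(d-1)j})$ points $p$ within $O(2^{-j})$ of $\partial\Omega$ contribute to this sum or to the sum in (4.4). On bounded sets, the surface $2^j(\partial\Omega-\bar p)$ is within $o(1)$ of $\nu(\bar p)^\perp$ in the $C^1$ sense, uniformly in $p$. So each integral equals $2^{-(d-1)j}\big(g(\nu(\bar p),t_j(p))+o(1)\big)$, again uniformly. ∎

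As usual, (4.4) extends to indicators of bounded sets whose boundary is null for the limit measure.

*Proof of Theorem 4.1.* **The process.** Choose $T$ so that for $j>T$ the flatness bound holds and $\eta_j\le\eta_0$. Put $\delta=C\eta_j$ and $\ell=2^{-j}$. For each mixed cube $Q$ of level $j$, compute $H_Q$. Call a child of $Q$ *undecided* if it is within distance $\delta\ell$ of $\partial H_Q$.

By Lemma 4.2, the other children are pure and their averages are known. Find the averages of the undecided children by Lemma 2.1. This step is exact, and

$$D_j\le n_j\le D_j+Y_j,$$

where $Y_j$ is the number of children that are both pure and undecided.

**The excess $Y_j$.** Let $R$ be such a child, say an empty one. The signed distance to $\partial H_Q$, taken positive outside $H_Q$, is at least $-\delta\ell$ throughout $R$ and at most $\delta\ell$ somewhere in $R$. Its minimum is attained at a vertex $v$, which is therefore within $\delta\ell$ of $\partial H_Q$.

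For large $j$, Lemma 4.2 applies near the two points at distance $3\delta\ell$ from $v$ along the normal of $\partial H_Q$. It shows that the segment between them meets $\partial\Omega$. Thus $|t_{j+1}(v)|\le6\delta$. The same holds if $R$ is full.

For fixed $\varepsilon>0$, Lemma 4.3 shows that the number of vertices with $|t_{j+1}(v)|\le\varepsilon$ is asymptotic to $2\varepsilon\,\sigma(\partial\Omega)\,2^{(d-1)(j+1)}$. Each vertex belongs to $2^d$ cubes, and $\delta\to0$. Hence $Y_j=o(2^{(d-1)j})$.

**The size of $D_j$.** Let $p$ be the center of a cube of level $j$ that meets $\partial\Omega$. Rescale the cube to $[-\frac12,\frac12]^d$. There $\Omega$ agrees with the half-space $\{\nu(\bar p)\cdot y<-t_j(p)\}$ outside a slab of width $o(1)$, uniformly in $p$.

So, for fixed $\varepsilon>0$ and large $j$, a cube is mixed if $|t_j(p)|<\|\nu(\bar p)\|_1/2-\varepsilon$, and pure if $|t_j(p)|>\|\nu(\bar p)\|_1/2+\varepsilon$. Lemma 4.3 gives $B_j\sim\Lambda2^{(d-1)j}$.

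A mixed cube without mixed children would contain a full child and an empty child with a common face. This face would lie in $\partial\Omega$, contrary to (4.1). Hence $D_j=B_{j+1}-B_j$, and (4.2) follows.

**The planar case.** It remains to show that $N_j\sim3B_j$. We claim that the half-plane $\{\nu\cdot y<t\}$ has three nonzero coefficients in $[-\frac12,\frac12]^2$ whenever

$$\nu_1\nu_2\ne0,\qquad 0<|t|<\|\nu\|_1/2. \tag{4.6}$$

Let $\Theta_0=\mathbf 1_{[-1/2,1/2]}$ and $\Theta_1(s)=\max(\frac12-|s|,0)$. The Haar wavelets of the square are $\psi^e=\partial_1^{e_1}\partial_2^{e_2}(\Theta_{e_1}\otimes\Theta_{e_2})$. Let $\rho_e$ be the density of the image of $(\Theta_{e_1}\otimes\Theta_{e_2})\,dy$ under $y\mapsto\nu\cdot y$. Integration by parts gives

$$\int_{\nu\cdot y<t}\psi^e\,dy=\nu_1^{e_1}\nu_2^{e_2}\,\rho_e^{(e_1+e_2-1)}(t).$$

If $e_1+e_2=1$, this is nonzero because $\rho_e(t)>0$. If $e=(1,1)$, then $\rho_e=h_1*h_2$, where $h_l$ is an even tent function with support $[-|\nu_l|/2,|\nu_l|/2]$. The function $\rho_e'$ is odd, and for $0<t<\|\nu\|_1/2$,

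$$\rho_e'(t)=\int_0^\infty h_1'(s)\big(h_2(t-s)-h_2(t+s)\big)\,ds<0 .$$

This proves the claim.

On a compact subset of the region (4.6), the three coefficients are bounded away from zero. Thus, for large $j$, every cube with $(\nu(\bar p),t_j(p))$ in that subset has three nonzero coefficients. By (4.1), the region (4.6) has limit measure $\Lambda$. Lemma 4.3 now gives $N_j\ge(3-o(1))B_j$. Since $N_j\le3B_j$, we obtain (4.3). ∎

## 5. Sampling of arbitrary shapes using binary masks.

Sampling all coefficients of all mixed cubes is exact for every measurable set, at a cost of $(2^d-1)B_j$ samples. Without regularity we cannot predict which children are pure. Nevertheless, binary masks can find them at little extra cost.

**Theorem 5.1.** *There is a constant $C=C(d)$ for which the following statements hold.*

*(i) One ACS process, using only binary masks, is exact for every bounded measurable set at every level, and satisfies*

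$$D_j\le n_j\le D_j+\frac{CB_j}{\log(B_j+2)}. \tag{5.1}$$

*(ii) For each integer $b\ge2$, there is such an exact process with $n_j\le D_j+CB_j/\log b+2^db$ that uses $O_{b,d}(1)$ arithmetic operations and comparisons per mixed cube.*

*(iii) Let a process with binary masks be exact for all bounded measurable sets. For every $j$ and every integer $B\ge1$ there is a set with $B_j=B$, $D_j=0$, and $n_j\ge B\log6/\log(2^dB+1)$.*

*Remark.* Suppose that $B_j$ is of order $2^{\alpha j}$ for some $\alpha>0$, which allows fractal boundaries. Then the total cost of (i) up to level $J$ is within a factor $1+O(1/J)$ of the lower bound $\sum_j D_j$. The process in (i) takes exponential time, and the constants in (i) and (ii) are very large. The theorem concerns the number of samples and is not meant as a practical algorithm.

The proof reduces to a weighing problem. For an affine subspace $A$, or a face $F$ of a cube, write $\vec A$ or $\vec F$ for the parallel linear space. A *query* about $x\in\mathbb R^n$ returns $a\cdot x$ for a chosen $a\in\{0,1\}^n$.

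**Lemma 5.2.** *Let $A\subset\mathbb R^n$, $n\ge2$, be a known affine subspace. A deterministic adaptive algorithm finds every $x\in A\cap[0,1]^n$ with at most $k(x)+O(n/\log n)$ queries, where*

$$k(x)=\dim\{v\in\vec A:\ v_i=0\text{ whenever }x_i\in\{0,1\}\}.$$

*The implied constant is absolute, and $k(x)$ need not be known.*

*Proof.* For bounded $n$, query every coordinate. We may therefore assume that $n$ is large.

**Step 1: Removing sparse directions.** We use a superimposed code of Kautz–Singleton type [11]. Choose a prime $p\in[\sqrt n,2\sqrt n]$, identify the coordinates with distinct points of $\mathbb F_p^2$, and put $s=\lceil n^{1/4}\rceil$. Query the indicators of all lines in $s$ different directions. This takes $O(n^{3/4})$ queries.

Let $A_0\subset A$ be the affine subspace consistent with the answers. Every nonempty set of at most $s$ points meets one of our lines in exactly one point. So every nonzero $v\in\vec A_0$ has more than $s$ nonzero entries.

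By Erdős's form of the Littlewood–Offord inequality [7], at most $\binom s{\lfloor s/2\rfloor}\le2^s/\sqrt s$ subset sums of $s$ nonzero real numbers can coincide. Put $\lambda=n^{1/8}$. Conditioning on the other coordinates, we find that a uniformly random $a\in\{0,1\}^n$ satisfies

$$\Pr(a\cdot v=0)\le1/\lambda\qquad\text{for every }v\in\vec A_0\setminus\{0\}. \tag{5.2}$$

**Step 2: Choosing further queries.** Let $A_t$ be the affine subspace that remains after $t$ queries of this step. The cube $[0,1]^n$ is the disjoint union of its $3^n$ relatively open faces. Call a face $F$ *alive* at time $t$ if it meets $A_t$. Call an alive face *settled* if $\vec A_t\cap\vec F=\{0\}$. In that case $A_t\cap F$ is a single point $y_F$, which does not change while $F$ stays alive.

To a set $\pi$ of one or two faces we attach, at time $t$, a nonzero vector $v_\pi\in\vec A_t$ in the following two cases.

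- If $\pi=\{F\}$ and $F$ is alive but not settled, then $v_\pi$ is any nonzero vector of $\vec A_t\cap\vec F$.
- If $\pi=\{F,F'\}$ consists of two distinct settled faces, then $v_\pi=y_F-y_{F'}$.

The next query $a$ *misses* $\pi$ if $v_\pi$ is defined and $a\cdot v_\pi=0$. Let $m_\pi$ count the queries that have missed $\pi$, and put $\Psi=\sum_\pi\lambda^{m_\pi}$. We choose each query so as to minimize the new value of $\Psi$. This value can be computed before the query is answered.

By (5.2), a random query would at most double $\Psi$ in expectation. So the chosen query at most doubles it. Initially $\Psi\le9^n$, and hence $\Psi\le36^n$ up to time $2n$. During this period,

$$m_\pi\le M:=\left\lceil\frac{8n\log36}{\log n}\right\rceil\qquad\text{for every }\pi. \tag{5.3}$$

Put $k(F)=\dim(\vec A\cap\vec F)$. While $F$ is alive and not settled, every query either misses $\{F\}$ or lowers $\dim(\vec A_t\cap\vec F)$. By (5.3), a face that is alive at time $k(F)+M\le2n$ is then settled.

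It follows that, at any time $t\le2n$, at most one alive face satisfies

$$k(F)\le t-2M-1. \tag{5.4}$$

Indeed, two such faces would both be settled at time $t-M-1$. Since both remain alive, the next $M+1$ queries would all miss the pair, contrary to (5.3).

**Step 3: Stopping.** At the times $t=M,2M,3M,\dots$, check whether an alive face $F$ satisfies (5.4). If so, make two extra queries. One sums the coordinates that equal 0 on $F$, and the other sums those that equal 1 on $F$. These queries are not used in forming $A_t$.

Since $x\in[0,1]^n$, the answers tell us whether $x$ lies in the closure of $F$. If it does, then $x-y_F\in\vec A_t\cap\vec F=\{0\}$, and we return $y_F$. Otherwise we continue.

The face containing $x$ is always alive, and it has $k(F)=k(x)$. So we stop by time $k(x)+3M$, which is at most $2n$ for large $n$. The total number of queries is at most

$$O(n^{3/4})+k(x)+3M+4n/M=k(x)+O(n/\log n).\qquad∎$$

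*Proof of Theorem 5.1.* Let $x$ list the averages of the $n=2^dB_j$ children of the mixed cubes of level $j$. Let $A$ be defined by the known sums over siblings. A query about $x$ is, up to a known factor, a sample by a binary mask, and $k(x)=D_j$. Lemma 5.2 and Theorem 2.2(i) give (5.1).

For (ii), split the mixed cubes into groups of $b$ and apply Lemma 5.2 to each group. Sample the children of the remaining cubes one by one. The numbers $k(x)$ of the groups add up to at most $D_j$. Within a group, the algorithm solves boundedly many systems of linear equations and inequalities of bounded size.

For (iii), fix $B$ cubes of level $j$, and let $\Omega$ consist of exactly half of the children of each. There are at least $6^B$ such sets. They have the same averages of level $j$, they have $D_j=0$, and they require different outputs. Each mask takes at most $2^dB+1$ values on them. The bound follows by counting the possible runs, as in classical coin weighing [8]. ∎

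In particular, the constant of Theorem 3.1 extends to boundaries with corners, up to a smaller error term.

**Corollary 5.3.** *For a bounded Lipschitz domain, the process of Theorem 5.1(i) satisfies $n_j\le\kappa_dN_{j-1}+o(2^{(d-1)j})$.*

*Proof.* Let $E_j$ be the number of cubes of level $j$ in which $\Omega$ is not $\eta_*$-flat. In each of the three cases in the proof of Theorem 3.1(i), the number of samples is at least the contribution of the children of $P$ to (2.2). For any $P$, that contribution is at most $2\kappa_d$. Hence

$$D_j\le\kappa_dN_{j-1}+2\kappa_dE_{j-1}.$$

Let $S_j$ be the set of boundary points within $2^{-j}$ of a nonflat cube of level $j$. A point at which the boundary is differentiable belongs to only finitely many $S_j$. By Rademacher's theorem, $\sigma(S_j)\to0$.

Every nonflat cube meets the boundary, so it accounts for a part of $S_j$ of area at least $c2^{-(d-1)j}$. These parts have bounded overlap. Thus $E_j=o(2^{(d-1)j})$. Since $B_j=O(2^{(d-1)j})$, the claim follows from (5.1). ∎

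## 6. Continuous wavelets and several gray levels.

The experiments in [2] use the (9,7) wavelet, to which (1.1) does not apply. We now consider any tensor-product biorthogonal system of compactly supported wavelets [4] whose synthesis scaling function $\varphi$ is continuous. This includes the (9,7) system and the Daubechies wavelets other than Haar. In this section the samples are the coefficients $\langle f,\tilde\psi^e_{j,k}\rangle$, and $N_j$ counts the nonzero ones of level $j$.

Let $f$ take finitely many values and be constant outside a bounded set. Let $\Sigma$ be the set of points near which $f$ is not almost everywhere constant. We assume that there are $c,\rho_0>0$ with the following property.

(6.1) Every ball with center in $\Sigma$ and radius $\rho\le\rho_0$ contains two balls of radius $c\rho$ on which $f$ takes two different constant values.

By the interior cone property, this holds if $f$ is constant on each piece of a finite partition into Lipschitz domains with compact boundaries.

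**Theorem 6.1.** *Under these assumptions there are $T$, $m$, and $C$ such that, given the coefficients of levels $j\le T$, an adaptive process acquires all the others with*

$$n_j\le C\,(N_{j-1}+\dots+N_{j-m}),\qquad j>T.$$

*The process and the constants $m$ and $C$ depend only on the wavelet system, on $c$, and on an upper bound for $\|f\|_\infty/\gamma$, where $\gamma$ is the least gap between gray levels.*

*Proof.* We quantify the classical principle that a jump must leave a trace in the nearby wavelet coefficients [15]. Let all the generators be supported in the ball of radius $a$ about the origin, and put $P_jf=\sum_k\langle f,\tilde\varphi_{j,k}\rangle\varphi_{j,k}$. Then $P_j$ reproduces constants, and $P_jf(y)$ depends only on the values of $f$ within $2a2^{-j}$ of $y$. Moreover, $P_{j+1}f-P_jf$ is the level-$j$ part of the wavelet expansion.

Choose $T$ so that $\rho:=2a2^{-j}/c\le\rho_0$ for $j>T$. Suppose that $\langle f,\tilde\psi^e_{j,k}\rangle\ne0$. Since the wavelet has mean zero, some $x\in\Sigma$ lies within $a2^{-j}$ of its position $2^{-j}k$. Apply (6.1) at $x$ with radius $\rho$. The centers $y,y'$ of the two balls satisfy $|P_jf(y)-P_jf(y')|\ge\gamma$.

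On the other hand, let $\omega$ be the modulus of continuity of $\varphi$. With a constant $C_0$ depending only on the wavelet system,

$$|P_{j-m}f(y)-P_{j-m}f(y')|\le C_0\|f\|_\infty\,\omega(4a2^{-m}/c).$$

Fix $m$ so that the right side is less than $\gamma$. Then $P_jf-P_{j-m}f$ is nonzero at $y$ or at $y'$. Consequently some nonzero coefficient of one of the levels $j-m,\dots,j-1$ has its position within $K2^{-j}$ of $2^{-j}k$, where $K=a(2^m+1+2/c)$.

The process samples all coefficients of level $j$ whose positions are within $K2^{-j}$ of a nonzero coefficient of the preceding $m$ levels. By induction it misses no nonzero coefficient. The bound holds with $C=(2^d-1)(2K+1)^d$. ∎

## 7. Conclusions.

For two-valued images and noiseless samples, the cost of adaptive acquisition is governed by the degrees of freedom $D_j$. Haar samples attain this number asymptotically for $C^1$ edges with a known flatness bound and almost nowhere rational normal. Binary masks attain it up to $O(B_j/\log(B_j+2))$ for every bounded measurable shape with known gray levels. In terms of nonzero coefficients, the best planar constant in (1.1) is 6. We have not determined the best constants for continuous wavelets, nor how much of the saving survives measurement noise.

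## REFERENCES

[1] M. Aßmann and M. Bayer, *Compressive adaptive computational ghost imaging*, Sci. Rep., 3 (2013), 1545.

[2] A. Averbuch, S. Dekel, and S. Deutsch, *Adaptive compressed image sensing using dictionaries*, SIAM J. Imaging Sci., 5 (2012), pp. 57–89.

[3] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, *Model-based compressive sensing*, IEEE Trans. Inform. Theory, 56 (2010), pp. 1982–2001.

[4] A. Cohen, I. Daubechies, and J.-C. Feauveau, *Biorthogonal bases of compactly supported wavelets*, Comm. Pure Appl. Math., 45 (1992), pp. 485–560.

[5] A. Cohen, M. Dolbeault, O. Mula, and A. Somacal, *Nonlinear approximation spaces for inverse problems*, arXiv:2209.09314, 2022.

[6] D. Donoho, *Compressed sensing*, IEEE Trans. Inform. Theory, 52 (2006), pp. 1289–1306.

[7] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc., 51 (1945), pp. 898–902.

[8] P. Erdős and A. Rényi, *On two problems of information theory*, Publ. Math. Inst. Hungar. Acad. Sci., 8 (1963), pp. 229–243.

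[9] S. Haghighatshoar and E. Abbe, *Polarization of the Rényi information dimension with applications to compressed sensing*, arXiv:1301.6388, 2013.

[10] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, NJ, 1941.

[11] W. Kautz and R. Singleton, *Nonrandom binary superimposed codes*, IEEE Trans. Inform. Theory, 10 (1964), pp. 363–377.

[12] J. H. Kim, *Finding weighted graphs by combinatorial search*, arXiv:1201.3793, 2012.

[13] V. Kravets and A. Stern, *Adaptive compressive sensing with multiscale Hadamard patterns*, in Computational Optical Sensing and Imaging, Munich, 2019.

[14] L. Li, H. Mahdavifar, and I. Kang, *A structured construction of optimal measurement matrix for noiseless compressed sensing via analog polarization*, arXiv:1212.5577, 2012.

[15] S. Mallat and W. L. Hwang, *Singularity detection and processing with wavelets*, IEEE Trans. Inform. Theory, 38 (1992), pp. 617–643.

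[16] J. E. Pilliod and E. G. Puckett, *Second-order accurate volume-of-fluid algorithms for tracking material interfaces*, J. Comput. Phys., 199 (2004), pp. 465–502.

[17] A. Soni and J. Haupt, *On the fundamental limits of recovering tree sparse vectors from noisy linear measurements*, arXiv:1306.4391, 2013.

[18] Y. Wu and S. Verdú, *Rényi information dimension: Fundamental limits of almost lossless analog compression*, IEEE Trans. Inform. Theory, 56 (2010), pp. 3721–3748.
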